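# A One-Integral Proof of the Regret Bounds for Distributionally Robust Optimization with $f$-divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Namkoong and Duchi's regret bound for bandit mirror descent over Cressie-Read divergence balls. We write the Bregman divergence as a one-dimensional integral and estimate its integrand once for the ascent step and once for the projection. The argument needs no Fenchel conjugate, second-order expansion or auxiliary maximization. It keeps the original constants and treats every order $k\in\mathbb R$ together, including both KL divergences and steps that hit the boundary. We also identify a boundary term missing from the original statement and show that it cannot be dropped.

## 1 Introduction

Distributionally robust optimization replaces an average of $n$ losses by its worst reweighting near the empirical distribution. Namkoong and Duchi [11] attack this problem with a two-player method that samples one loss per iteration. Their main theorem [11, Theorem 1] bounds the regret of the player who chooses the weights, and it leads to rates independent of $n$. In this paper, we prove that bound and its companions from a single scalar identity.

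The setting is as follows. For $k\in\mathbb R$, the Cressie-Read function $f=f_k$ is determined by $f(1)=f'(1)=0$ and $f''(s)=s^{k-2}$ for $s>0$. Thus $f(s)=\frac{s^k-ks+k-1}{k(k-1)}$ when $k\notin\{0,1\}$. Values at $0$ are limits, possibly infinite. Given $\rho>0$ and convex losses $\ell_i:\mathcal X\to[0,1]$ on a compact convex set, the problem is

$$\min_{x\in\mathcal X}\ \max_{p\in\mathcal P_{\rho,n}}p^\top\ell(x),\qquad \mathcal P_{\rho,n}:=\Big\{p\in\mathbb R^n_+:\ \mathbf 1^\top p=1,\ \sum_{i=1}^n f(np_i)\le\rho\Big\}.\tag{1}$$

The existing proofs first reduce the regret to a sum of *stability terms* and then bound those terms. Following the bandit literature [2, 5], Namkoong and Duchi express each term as a Bregman divergence of a Fenchel conjugate. They compute the conjugate and expand it to second order, with separate calculations for $k=0$ and $k=1$.

The shortest route we know in later work avoids conjugates. It uses the three-point identity [6] to reach a term of the form $\max_q\{g^\top(q-p)-B(q,p)\}$. It then locates the maximizer, bounds the divergence $B$ below by a quadratic there, and completes the square. The quadratic comes from Taylor's theorem in Orabona [13, §6.5] and Lee and Orabona [10], and from a double integral in Dann et al. [7, Lemma 32]. Soma et al. [14] apply this type of analysis to robust optimization.

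We instead bound the change in the divergence directly. The only estimate on the ascent step is of first order: a step of size $z$ moves a weight $r$ by at most $r^{2-k}|z|$. Integrating it gives the variance term with its factor $\frac12$. This removes the maximization, the quadratic lower bound and the completion of the square. The same integral also gives the projection inequality, so the proof of the main theorem quotes no result on mirror descent.

The ideas have antecedents. Following a potential along a continuous path goes back to Nemirovski and Yudin [12]. The closest argument is that of Kwon and Mertikopoulos [9, Theorem 5.1], who build on Sorin [15] and integrate a displacement bound along each step. They treat lazy mirror descent, using a conjugate potential and global strong convexity. Abernethy et al. [1] use the sign of the losses to control curvature along the sampled coordinate, and Gunasekar et al. [8] describe a mirror step as a primal path. The projection inequality is Bregman's [4], and our identity (3) is an integral form of the three-point identity. Our contribution is to arrange these ideas so that no stability lemma is needed. The saving is substantial relative to [11], and smaller relative to the later proofs, which are already short.

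Section 2 writes the algorithm in coordinates, and Section 3 states the bounds. The proofs are in Appendix A, where A.1 and A.2 prove the main theorem. Appendix B gives the boundary example.

## 2 The bandit mirror descent update in coordinates

Let $\varphi:=f'$, so that $d\varphi(s)=s^{k-2}ds$. The function $\varphi$ is strictly increasing, and $\varphi(0)$ is finite exactly when $k>1$. The distance-generating functions in [11] are $\frac1{k(k-1)}\sum_ip_i^k$, with $\sum_ip_i\log p_i$ for $k=1$ and $-\sum_i\log p_i$ for $k=0$. Each differs from $\sum_if(p_i)$ by an affine function. Its Bregman divergence is therefore $B(u,p)=\sum_ib(u_i,p_i)$, where

$$b(v,r):=f(v)-f(r)-\varphi(r)(v-r)=\int_v^r(s-v)\,d\varphi(s).\tag{2}$$

All integrals are oriented. In particular,

$$b(v,r')-b(v,r)=\int_r^{r'}(s-v)\,d\varphi(s).\tag{3}$$

A mirror step of size $z$ adds $z$ to $\varphi(r)$, stopping if the weight reaches zero. It sends a weight $r>0$ to

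$$y_r(z):=\varphi^{-1}\big(\max\{\varphi(r)+z,\ \varphi(0)\}\big).$$

This is the update $\nabla\psi^*(\nabla\psi(r)+z)$ of [11]. Positive steps will occur only when $k\ge2$, where $\varphi$ is unbounded above, so $y_r(z)$ is always defined.

Let $\mathcal P$ be a compact convex subset of $\{p\in\mathbb R^n_+:\sum_if(np_i)\le\rho\}$ containing $\mathbf 1/n$. We take $\mathcal P=\mathcal P_{\rho,n}$ in Sections 3.1 and 3.2. The *unshifted* method uses $h_t=\ell(x_t)$ and applies when $k\ge2$. The *shifted* method uses $h_t=\ell(x_t)-\mathbf 1$ and applies when $k\le2$. These are Algorithms 1 and 1′ of [11].

---

**Algorithm 1** Bandit mirror descent [11]

Start from $p_1=\mathbf 1/n$ and $x_1\in\mathcal X$, with stepsize $\alpha>0$. For $t=1,\dots,T$:

1. Draw $I_t\sim p_t$ and set $\widehat\ell_t=(h_{t,I_t}/p_{t,I_t})\,e_{I_t}$.
2. Form $w_{t+1}$ from $p_t$ by replacing the coordinate $r=p_{t,I_t}$ with $y_r(\alpha\widehat\ell_{t,I_t})$.
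3. Set $p_{t+1}=\operatorname{argmin}_{p\in\mathcal P}B(p,w_{t+1})$.
4. Obtain $x_{t+1}$ by a mirror descent step along a selected subgradient $g_t\in\partial\ell_{I_t}(x_t)$.

---

When $k\le1$, all weights stay positive. Line 2 preserves positivity because $\varphi(0)=-\infty$. In line 3, $B(\cdot,w_{t+1})$ has slope $-\infty$ toward $\mathbf 1/n$ at any feasible point with a zero coordinate, so no such point is the minimizer. Hence, for every $k$, the function $\varphi$ is finite at all coordinates of the iterates.

## 3 Regret bounds

We begin with a deterministic inequality, proved in Appendix A.1. Each later bound follows from it by taking expectations.

**Lemma 1.** *Run lines 2–3 with any vectors $\widehat\ell_t$ that are supported on one coordinate $I_t$ with $p_{t,I_t}>0$ and satisfy $(k-2)\widehat\ell_{t,I_t}\ge0$. Then for every $u\in\mathcal P$,*

$$\sum_{t=1}^T\widehat\ell_t^\top(u-p_t)\le\frac{n^{-k}\rho}{\alpha}+\frac\alpha2\sum_{t=1}^Tp_{t,I_t}^{2-k}\,\widehat\ell_{t,I_t}^{\,2}.$$

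For a fixed comparator $u$, we write the true and estimated pseudo-regrets as

$$\mathrm{Reg}_T(u):=\sum_{t=1}^T\mathbb E[\ell(x_t)^\top(u-p_t)],\qquad\widehat{\mathrm{Reg}}_T(u):=\sum_{t=1}^T\mathbb E[\widehat\ell_t^\top(u-p_t)].$$

### 3.1 Divergences of every order ($k\in\mathbb R$)

The main theorem is the following. See Appendix A.2 for its proof.

**Theorem 1.** *For every $k\in\mathbb R$, $\alpha>0$ and $u\in\mathcal P_{\rho,n}$, Algorithm 1 satisfies*

$$\widehat{\mathrm{Reg}}_T(u)\le\frac{n^{-k}\rho}{\alpha}+\frac\alpha2\sum_{t=1}^T\mathbb E\Big[\sum_{i:\,p_{t,i}>0}p_{t,i}^{1-k}\Big]\tag{4}$$

*and*

$$\mathrm{Reg}_T(u)=\widehat{\mathrm{Reg}}_T(u)+\sum_{t=1}^T\mathbb E\Big[\sum_{i:\,p_{t,i}=0}h_{t,i}u_i\Big].\tag{5}$$

Inequality (4) is that of [11, Theorem 1], with the same constants and without the restriction $k\notin\{0,1\}$. That theorem also asserts $\mathrm{Reg}_T=\widehat{\mathrm{Reg}}_T$, and (5) shows exactly when this is true.

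The last term of (5) vanishes if the weights stay positive. This always happens for $k\le1$, and it happens for $k>1$ if, for example, $\rho<f(0)=1/k$. For the shifted method the term is nonpositive, so (4) bounds the true regret in every case. For the unshifted method with zero weights allowed, the assertion in [11] is false: Appendix B gives, for each $k\ge2$, an instance whose true regret exceeds the right side of (4).

### 3.2 Explicit rates, including the KL divergences ($k\le1$)

Set $K=1$ for $k\in[0,1]$. For $k<0$, set $K=C_{k,\rho}^{1-k}$, where $C_{k,\rho}=\frac{(1-k)(1-k\rho)}{-k}$. The next result, proved in Appendix A.3, contains Corollary 1 and Theorems 2 and 3 of [11].

**Corollary 1.** *For $k\le1$ and $u\in\mathcal P_{\rho,n}$,*

$$\mathrm{Reg}_T(u)=\widehat{\mathrm{Reg}}_T(u)\le\frac{n^{-k}\rho}{\alpha}+\frac\alpha2Kn^kT.$$

*The choice $\alpha=n^{-k}\sqrt{2\rho/(KT)}$ gives $\mathrm{Reg}_T(u)\le\sqrt{2K\rho T}$.*

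The consequence for problem (1) is the usual one. Suppose line 4 uses a $1$-strongly convex function whose divergence satisfies $B_{\mathsf x}(x,x_1)\le R^2$, and suppose the subgradients have dual norm at most $L$. With stepsize $\frac RL\sqrt{2/T}$, ordinary mirror descent satisfies $\sum_tg_t^\top(x_t-x)\le RL\sqrt{2T}$ [3, 13]. For the averaged iterates $\bar x,\bar p$ and fixed $(x,u)$, convexity gives

$$T\,\mathbb E[u^\top\ell(\bar x)-\bar p^\top\ell(x)]\le\mathrm{Reg}_T(u)+\sum_t\mathbb E\big[p_t^\top(\ell(x_t)-\ell(x))\big]\le\mathrm{Reg}_T(u)+\sum_t\mathbb E[g_t^\top(x_t-x)].$$

Thus $O((R^2L^2+K\rho)/\epsilon^2)$ iterations bring the expected gap against a fixed saddle point below $\epsilon$. This is the criterion analyzed in [11].

### 3.3 Explicit rates with a floor on the weights ($k>1$)

For $k>1$ and $\delta\in(0,1]$, Namkoong and Duchi use the set

$$\mathcal P=\mathcal P_{\rho,n,\delta}:=\Big\{p:\ p_i\ge\frac\delta n\ \text{for all } i,\ \ \sum_if(np_i)\le\rho\Big\}.$$

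With $S_t=\mathbf 1^\top p_t$, line 1 now draws $I_t\sim p_t/S_t$ and sets $\widehat\ell_t=(S_t\ell_{I_t}(x_t)/p_{t,I_t})e_{I_t}$. The losses are assumed to lie in $[0,1]$ if $k\ge2$ and in $[-1,0]$ if $1<k<2$. Let $C_k:=\max\{s:f(s)\le s\}\vee\frac\rho n$, so that $C_k\ge1$. We prove the following in Appendix A.4.

**Corollary 2.** *For $k>1$ and $u\in\mathcal P_{\rho,n,\delta}$,*

$$\mathrm{Reg}_T(u)=\widehat{\mathrm{Reg}}_T(u)\le\frac{n^{-k}\rho}{\alpha}+\frac\alpha2C_k\delta^{1-k}n^kT.$$

*The choice $\alpha=n^{-k}\sqrt{2\rho\delta^{k-1}/(C_kT)}$ gives $\mathrm{Reg}_T(u)\le\sqrt{2C_k\rho\delta^{1-k}T}$.*

This improves the bound $2C_k\sqrt{C_k\rho\delta^{1-k}T}$ of [11, Theorem 4] by a factor $\sqrt2\,C_k$, with a different stepsize. At the stepsize printed there, we obtain their bound only up to a factor $1+1/(8C_k^2)$. The final display of their proof gives a factor $3$ at that stepsize.

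# A Proofs of the Bounds

## A.1 Proof of Lemma 1

Fix $t$, and write $i=I_t$, $r=p_{t,i}$, $a=\alpha\widehat\ell_{t,i}$, $y=y_r$, $w=w_{t+1}$ and $q=p_{t+1}$.

*The ascent step.* Let $z$ lie between $0$ and $a$. Since $(k-2)a\ge0$, we have $\varphi'(s)=s^{k-2}\ge r^{k-2}$ for $s$ between $r$ and $y(z)$. Hence

$$r^{k-2}\,|y(z)-r|\le|\varphi(y(z))-\varphi(r)|\le|z|.\tag{6}$$

Only coordinate $i$ moves. Substituting $s=y(z)$ in (3) and then applying (6) gives

$$B(u,w)-B(u,p_t)\le\int_0^a\big(y(z)-u_i\big)\,dz\le a(r-u_i)+\frac{r^{2-k}a^2}{2}.\tag{7}$$

The first inequality is an equality unless $y$ reaches zero at some $z_0\in(a,0)$. In that case the integral exceeds the left side by $u_i(z_0-a)\ge0$, where $z_0=\varphi(0)-\varphi(r)$.

*The projection.* In either orientation, replacing $s$ by its starting value can only decrease the integral in (3). Therefore

$$B(u,w)-B(u,q)=\sum_j\int_{q_j}^{w_j}(s-u_j)\,d\varphi(s)\ge\sum_j(q_j-u_j)\big(\varphi(w_j)-\varphi(q_j)\big)\ge0.\tag{8}$$

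The last sum is nonnegative because it is the derivative of $B(\cdot,w)$ at its minimizer $q$ in the feasible direction $u-q$.

*Summation.* Together, (7) and (8) give

$$\alpha\,\widehat\ell_t^\top(u-p_t)\le B(u,p_t)-B(u,p_{t+1})+\frac{\alpha^2}2p_{t,I_t}^{2-k}\,\widehat\ell_{t,I_t}^{\,2}.$$

Rescaling the integral in (2) shows that $b(v,1/n)=n^{-k}b(nv,1)=n^{-k}f(nv)$, so $B(u,p_1)\le n^{-k}\rho$. Sum over $t$, use $B(u,p_{T+1})\ge0$, and divide by $\alpha$. ∎

## A.2 Proof of Theorem 1

Both versions of the algorithm have $(k-2)h_{t,i}\ge0$ and $|h_{t,i}|\le1$, so Lemma 1 applies. Let $\mathbb E_t$ denote expectation given $I_1,\dots,I_{t-1}$, which determine $p_t$ and $x_t$. Then

$$\mathbb E_t\big[p_{t,I_t}^{2-k}\,\widehat\ell_{t,I_t}^{\,2}\big]=\sum_{i:\,p_{t,i}>0}p_{t,i}^{1-k}h_{t,i}^2\le\sum_{i:\,p_{t,i}>0}p_{t,i}^{1-k},$$

which proves (4). Next, $\mathbb E_t[\widehat\ell_{t,i}]$ equals $h_{t,i}$ if $p_{t,i}>0$ and equals $0$ otherwise. Since $u$ and $p_t$ both sum to one, $h_t^\top(u-p_t)=\ell(x_t)^\top(u-p_t)$. These two facts give (5). ∎

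## A.3 Proof of Corollary 1

The weights are positive, so by Theorem 1 it suffices to show that $\sum_ip_i^{1-k}\le Kn^k$ for positive $p\in\mathcal P_{\rho,n}$. For $k\in[0,1]$, this is Jensen's inequality for the concave function $s^{1-k}$.

For $k<0$, the nonnegativity of $f$ gives $f(np_i)\le\rho$, which rearranges to

$$(np_i)^k-k\,np_i\le(1-k)(1-k\rho).$$

Dropping the first term gives $p_i\le C_{k,\rho}/n$, and the claim follows. ∎

## A.4 Proof of Corollary 2

All weights are positive, so $\widehat\ell_t$ is unbiased for $\ell(x_t)$ and the two regrets agree. Jensen's inequality gives $f(S_t)\le\frac1n\sum_if(np_{t,i})\le\rho/n$. Either $f(S_t)\le S_t$ or $S_t<f(S_t)\le\rho/n$, and in both cases $S_t\le C_k$. Hence

$$\mathbb E_t\big[p_{t,I_t}^{2-k}\,\widehat\ell_{t,I_t}^{\,2}\big]=S_t\sum_ip_{t,i}^{1-k}\ell_i(x_t)^2\le C_k\delta^{1-k}n^k.$$

The assumed range of the losses gives the sign condition of Lemma 1. Taking expectations in that lemma completes the proof. ∎

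# B The Boundary Term Cannot Be Dropped

Fix $k\ge2$ and $n=4$, and take $\rho$ large enough that $\mathcal P_{\rho,n}$ is the whole simplex. Run the unshifted method with $\alpha=\frac12$ on the constant losses $\ell=(1,\frac12,\frac12,\frac12)$, and let $u=e_1$.

If $I_1=i$, the first step has size $a=2\ell_i\ge1\ge\frac1{k-1}=\varphi(1)-\varphi(0)$. The gradient of $B(\cdot,w_2)$ at the vertex $e_i$ has $i$th entry $\varphi(1)-\varphi(\frac14)-a$, and its other entries equal $\varphi(0)-\varphi(\frac14)$. The $i$th entry is minimal, so $p_2=e_i$.

Whenever $p_t=e_i$, the method draws $i$ again. The gradient of $B(\cdot,w_{t+1})$ at $e_i$ is then $-\alpha\ell_ie_i$, so $p_{t+1}=e_i$. The weights therefore stay at the first vertex drawn.

Since $I_1$ is uniform, $\mathrm{Reg}_T(e_1)=3T/8$. The right side of (4) is

$$2\cdot4^{-k}\rho+\frac{4^k+T-1}{4},$$

which is smaller for all large $T$. Thus, without positivity of the weights, (4) need not bound the true regret of the unshifted method.
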